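# Optimal Patch-Level Differential Privacy via Self-Consistent Exponential Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch-level differential privacy protects any small region of an image rather than the whole image. Its known benefits rely on computations that seldom touch the protected region, such as training on random crops. We show that the benefit exists for arbitrary averages of the data, including gradients of models that read every pixel, and we determine its worst-case size. Suppose that every record has at most $\Delta$ neighbors, and let $\lambda=\log(2\Delta)$. From $n$ records, one can release an $(\varepsilon,\delta)$-private synthetic distribution that answers any $k$ bounded vector-valued queries with error
$$O\left(\sqrt{\frac{\log(2k)\,\min\{\lambda,\sqrt{\lambda\log(1/\delta)}\}}{\varepsilon n}}\right).$$
Neither the size of the data universe nor the dimension of the queries appears. In the high-dimensional regime, a matching lower bound holds for every neighboring relation. For images, the cost of privacy is thus set by the number of bits in one patch, wherever that patch lies. For records with $d$ binary attributes, protecting each attribute costs $\log d$, whereas protecting the record costs $d$ or $\sqrt d$. We also obtain dimension-free rates for empirical risk minimization and private learners for all VC classes. The mechanisms are information-theoretic.

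## 1 Introduction

The strength of differential privacy (DP) depends on which datasets count as neighbors. For images, the usual choice allows an entire image to be replaced. Durmaz et al. (2026) argue that sensitive content is often confined to a patch, and propose a relation that replaces only that patch. They show that random cropping then amplifies the privacy of DP-SGD (Abadi et al., 2016), because a crop may miss the patch.

This raises a more basic question: *how much easier does private data analysis become when only a patch has to be protected?* The gain from cropping disappears when the model needs the whole image, and there is reason to expect that no gain is possible in that case. Changing one pixel can change a clipped gradient as much as replacing the image, so the sensitivity is no smaller. The patch can lie anywhere, so no pixel is public. To our knowledge, the best bounds for general queries under this relation were the record-level ones, which grow polynomially with the number of pixels.

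We show that this expectation is wrong. In the optimal record-level bounds, the number of possible records can be replaced by the number of neighbors of a single record. Specifically, we:

- prove this for every neighboring relation and every workload, under both pure and approximate DP (Theorem 3),
- show that the resulting rate is optimal up to constants for every relation of large degree (Theorem 4),
- construct one mechanism that protects regions of all sizes and shapes at once (Theorems 1 and 2),
- derive guarantees for gradient-based training, empirical risk minimization and classification (Section 5).

Answering $k$ queries to error $\alpha$ takes $O(\Lambda\log(2k)/(\varepsilon\alpha^2))$ records, with $\Lambda$ as in the table. Here $\ell=\log(1/\delta)$, and images have $N$ pixels with $A$ possible values each.

| Protected unit | Privacy | Previous $\Lambda$ | New $\Lambda$ |
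|---|---|---|---|
| Any patch of $s$ pixels | pure | $N\log A$ | $s\log A+\log N$ |
| Any patch of $s$ pixels | approximate | $\sqrt{\ell N\log A}$ | $\sqrt{\ell(s\log A+\log N)}$ |
| Any one of $d$ bits | pure | $d$ | $\log d$ |
| Any one of $d$ bits | approximate | $\sqrt{\ell d}$ | $\min\{\log d,\sqrt{\ell\log d}\}$ |

## 2 Related Work

**Private Query Release.** Under record-level approximate DP, private multiplicative weights (Hardt and Rothblum, 2010) attains the optimal dependence on the universe size (Bun et al., 2014; Lyu and Talwar, 2025). Under pure DP, Hardt (2011) proved the lower bound. Nikolov (2023) attained the optimal Euclidean error, Fitzsimons (2026) attained the optimal maximum error, and Zou (2026) did so in time polynomial in the universe size. These rates are the case of Theorem 3 in which all records are neighbors. Our proof uses neither multiplicative weights nor these upper bounds.

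**Fine-Grained Neighboring Relations.** Patch-level DP belongs to a family that includes Blowfish privacy (He et al., 2014; Haney et al., 2015), element-level DP (Asi et al., 2019) and per-attribute DP. Two works are closest to ours.

Ghazi et al. (2023) obtain per-attribute gains for particular tasks, including histograms, low-order marginals and robust halfspaces. Their iterative query release algorithm controls the error averaged over attribute-disjoint queries, and they leave a maximum-error bound open. For $d$ binary attributes, Theorem 3 gives one for every workload. It holds under pure DP and exceeds their averaged bound by at most a factor $O(\sqrt{\log d})$.

Ghazi et al. (2024) treat vector queries and convex losses when each record has a fixed public part. Under approximate DP, they replace the universe by the domain of the sensitive part. Their relation is a disjoint union of cliques, and their algorithm uses the public part to identify the clique. A movable patch instead connects all images.

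**Sources of Our Techniques.** We use the exponential mechanism (McSherry and Talwar, 2007) with a tempered log-likelihood score, as in private posterior sampling (Wang et al., 2015). Its weights come from the optimality conditions for mixture likelihoods (Lindsay, 1983). The resulting self-consistency resembles that of the information bottleneck (Tishby et al., 1999). Austin (2018) and Eldan (2020) also decompose measures into well-behaved pieces. Charging privacy by realized sensitivities follows Feldman and Zrnic (2021). Our lower bound adapts known fingerprinting arguments (Bun et al., 2014; Dwork et al., 2015; Steinke and Ullman, 2016), so the main novelty lies in the upper bounds.

## 3 Background and Preliminaries

**Notation.** Let $\mathcal I$ be a finite set of records, which may include labels. A dataset $x\in\mathcal I^n$ has empirical distribution $P_x$. We write $\langle P,f\rangle=\sum_zP(z)f(z)$. Logarithms are natural, and $C,c>0$ denote absolute constants. All mechanisms that we construct have countably many outputs.

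**Neighboring Relations.** A neighboring relation is an undirected graph on $\mathcal I$, with maximum degree $\Delta\ge1$. Two datasets are neighbors if they differ in one entry and the two records in that entry are adjacent. For a rectangular patch of $s$ pixels with arbitrary placement,
$$A^s-1\le\Delta\le NA^s.$$

**Definition 1.** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in O]\le e^\varepsilon\Pr[M(x')\in O]+\delta$ for all neighbors $x,x'$ and all events $O$.

**Divergences.** For $a>0$, the Rényi divergence is
$$\mathsf D_{1+a}(P\|P')=\frac1a\log\sum_yP(y)^{1+a}P'(y)^{-a}.$$
We also write $\mathsf D_\infty(P\|P')=\sup_y\log(P(y)/P'(y))$. Neither increases under post-processing, and $\exp(a\mathsf D_{1+a})$ is jointly convex.

**Proposition 1** (Mironov, 2017). If $\mathsf D_{1+a}(M(x)\|M(x'))\le R$ for all neighbors, then $M$ is $(R+\log(1/\delta)/a,\ \delta)$-DP for all $\delta\in(0,1)$.

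**Covering Numbers.** The following is needed only for classification.

**Proposition 2** (Haussler, 1995). Let $\mathcal H$ have VC dimension $v$, and measure distance by the probability of disagreement under any fixed distribution. For $0<\eta\le1$, $\mathcal H$ contains an $\eta$-cover of size at most $e(v+1)(2e/\eta)^v$.

## 4 Privacy at the Cost of One Patch

We first assume that the dataset is drawn from a known prior, and build a mechanism whose posteriors are all concentrated. We then bound its privacy loss in terms of the number of possible edits. A minimax argument removes the prior.

### 4.1 Edit Costs and Workloads

**Definition 2.** An *edit cost* is a symmetric function $\rho(z,z')\in[0,\infty]$ on pairs of distinct records such that
$$\sum_{z'\ne z}e^{-\rho(z,z')}\le1\quad\text{for all }z.$$
If $x'$ arises from $x$ by replacing one entry $z$ with $z'$, we write $\rho(x,x')=\rho(z,z')$.

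An edit cost is the length of a code that describes $z'$ given $z$. Every neighboring relation has the edit cost that equals $\log\Delta$ on its edges and $\infty$ elsewhere.

**Definition 3.** A *workload of size $k$* assigns to each distribution $Q$ on $\mathcal I$ functions $f_1^Q,\dots,f_k^Q$ from $\mathcal I$ to the Euclidean unit ball of $\mathbb R^D$. For a mechanism that outputs a distribution, let
$$\operatorname{err}(x,Q)=\max_{j\le k}\big\|\langle P_x-Q,f_j^Q\rangle\big\|_2,\qquad \operatorname{err}(M)=\max_x\ \mathbb E_{Q\sim M(x)}\operatorname{err}(x,Q).$$

A fixed list of queries is a special case. The dependence on $Q$ is arbitrary, so it also covers the adaptive queries of any given algorithm that is run on $Q$.

### 4.2 A Self-Consistent Exponential Mechanism

Associate a distribution $p_x$ on $\mathcal I$ with each dataset. It will be a smoothed version of $P_x$.

**Lemma 1.** Let $\mu$ be a prior on datasets, let $\beta>0$, and let $\mathcal B\subset\mathbb R^{\mathcal I}$ be a product of compact nondegenerate intervals. There are a finite set $\Phi\subset\mathcal B$ and positive weights $w$ such that the mechanism
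$$\Pr[\varphi\mid x]\ \propto\ w(\varphi)\,e^{\beta\langle p_x,\varphi\rangle},\qquad\varphi\in\Phi,$$
has the following properties for $x\sim\mu$ and every output $\varphi$.

1. The output $\varphi$ is the coordinatewise projection of $\log\mathbb E[p_x\mid\varphi]$ onto $\mathcal B$.
2. Whenever $\varphi+g\in\mathcal B$, we have $\mathbb E[e^{\beta\langle p_x,g\rangle}\mid\varphi]\le\exp\big(\beta\langle e^\varphi,e^g-1\rangle\big)$.

*Proof.* See Appendix A.1.

Away from the boundary of $\mathcal B$, the output is the logarithm of its own posterior mean. This will give privacy. The second property says that, given the output, every query concentrates like an average of $\beta$ independent samples. This gives accuracy. Define
$$\alpha_\beta=8\sqrt{\log(2k)/\beta}.$$

**Lemma 2.** Let $Y$ be a discrete random variable jointly distributed with $x$. Let $Q=\mathbb E[P_x\mid Y]$ and $r=\mathbb E[p_x\mid Y]$. Assume the following.

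- (a) For each $f:\mathcal I\to[-1,1]$, there is $h:\mathcal I\to[-2,2]$ such that $\langle P_x,f\rangle-\langle p_x,h\rangle$ does not depend on $x$.
- (b) Whenever $\|g\|_\infty\le1/2$, we have $\mathbb E[e^{\beta\langle p_x,g\rangle}\mid Y]\le\exp(\beta\langle r,e^g-1\rangle)$.

Then $\mathbb E[\operatorname{err}(x,Q)\mid Y]\le\alpha_\beta$ for every workload of size $k$.

*Proof.* See Appendix A.2.

### 4.3 Worst-Case Privacy and Accuracy

We remove the prior with the following form of the minimax theorem. A *mixture* of mechanisms runs one of them, chosen at random independently of the data.

**Lemma 3.** Let $\mathfrak M$ be a family of mechanisms closed under finite mixtures. Let $F_1,\dots,F_m:\mathfrak M\to[0,\infty]$ be convex under mixtures. Suppose that for every strictly positive probability vector $w$, some $M\in\mathfrak M$ satisfies $\sum_iw_iF_i(M)\le1$. Then some $M\in\mathfrak M$ satisfies $\max_iF_i(M)\le2$.

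*Proof.* See Appendix A.3.

**Theorem 1.** For every edit cost $\rho$, every workload of size $k$ and every $\beta>0$, there is a mechanism with $\operatorname{err}(M)\le2\alpha_\beta$ such that, for all $x,x'$ differing in one entry,
$$\mathsf D_\infty(M(x)\|M(x'))\le\frac\beta n\big(4\rho(x,x')+10\big).$$

*Proof.* See Appendix A.4.

Here $p_x$ is obtained by applying a random edit to a random record with small constant probability. Every posterior mean of $p_x$ then gives comparable mass to neighboring records. By self-consistency, the score changes little along an edge, although its range can be of order $\log|\mathcal I|$. The queries themselves need no regularity.

The next theorem improves the linear dependence of $\varepsilon$ on $\rho$ to a square root.

**Theorem 2.** For every edit cost $\rho$, every workload of size $k$ and every $0<\beta\le n/12$, there is a mechanism with $\operatorname{err}(M)\le6\alpha_\beta$ such that, for all $x,x'$ differing in one entry and all $1\le a\le n/(12\beta)$,
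$$\mathsf D_{1+a}(M(x)\|M(x'))\le41\,a\,\frac{\beta^2}{n^2}\big(\rho(x,x')+\log(12n)\big).$$

*Proof.* See Appendix A.5.

This mechanism repeats Lemma 1 with bounded updates until the posterior mean settles. The number of rounds may be huge, so ordinary composition does not help. However, a round incurs privacy loss for an edit $z\to z'$ only insofar as it moves the posterior odds of $z$ against $z'$. A supermartingale bounds the total movement on average over edits. We then apply Lemma 3 to the privacy constraints as well as the accuracy constraints, which makes both hold in the worst case.

### 4.4 The Optimal Rate

Let
$$\lambda=\log(2\Delta),\qquad\Lambda=\min\big\{\lambda,\sqrt{\lambda\log(1/\delta)}\big\},$$
with $\Lambda=\lambda$ when $\delta=0$. From now on, assume $n\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le1/n$.

**Theorem 3.** For every neighboring relation and every workload of size $k$, there is an $(\varepsilon,\delta)$-DP mechanism with
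$$\operatorname{err}(M)\le C\sqrt{\frac{\Lambda\log(2k)}{\varepsilon n}}.$$

*Proof.* See Appendix A.6.

**Theorem 4.** Let $n$ exceed an absolute constant and let $\delta\le n^{-2}$. Consider any neighboring relation with $\Delta\ge n^2$. If $k=1$ or $k\ge(2n)^8\lambda^2$, there is a fixed list of $k$ queries on which every $(\varepsilon,\delta)$-DP mechanism has
$$\operatorname{err}(M)\ge c\min\left\{1,\sqrt{\frac{\Lambda\log(2k)}{\varepsilon n}}\right\}.$$
In the second case, the queries are scalar.

*Proof.* See Appendix A.7.

The lower bound also applies to mechanisms that output answers directly. Fitting a distribution to those answers at most doubles the error.

**The Value of a Patch-Level Relation.** In the regime of Theorem 4, the minimax error depends on the relation only through its maximum degree. Suppose that $N\le A^s$. Passing from record-level to patch-level privacy then divides the minimax sample size by $\Theta(N/s)$ under pure DP. When $\log(1/\delta)\le s\log A$, the factor is $\Theta(\sqrt{N/s})$. For a $10\times10$ patch in a $1024\times2048$ image, $N/s\approx2\cdot10^4$. These gains hold for queries that read the entire image, where the crop inclusion probability would be $1$.

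**Generalization to Unknown Sizes, Shapes and Numbers of Patches.** For images that differ in exactly $j$ pixels, let $\rho=j\log(2AN)$. This is an edit cost, because at most $(AN)^j$ images differ from a given one in $j$ pixels. Theorem 1 gives a single mechanism that protects every set of $j$ pixels with
$$\varepsilon_j=O\big(j\beta\log(AN)/n\big),$$
for all $j$ at once. When $N\le A$, as for 24-bit images of up to 16 megapixels, this matches up to constants the pure DP guarantee of Theorem 3 for a known patch of $j$ pixels. The patch size therefore need not be chosen in advance.

## 5 Privacy-Utility Tradeoffs for Learning

### 5.1 Gradient-Based Training

Fix a model and a training procedure, including its random seed. When run on a distribution $Q$, the procedure visits parameters $\theta_1(Q),\dots,\theta_T(Q)$. Let $f_t^Q(z)$ be the gradient on record $z$ at $\theta_t(Q)$, clipped to norm $1$.

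This is a workload of size $T$. Theorem 3 therefore gives a private $Q$ whose mean gradients match those of the real data along the whole run, with expected maximum error $C\sqrt{\Lambda\log(2T)/(\varepsilon n)}$. The bound does not depend on the number $D$ of parameters. By comparison, the noise in a step of DP-SGD has norm proportional to $\sqrt D$, with or without cropping.

### 5.2 Empirical Risk Minimization

**Corollary 1.** Let $\Theta\subset\mathbb R^D$ be compact and convex with diameter at most $1$. Let every record have a convex $1$-Lipschitz loss on $\mathbb R^D$. Some $(\varepsilon,\delta)$-DP algorithm has expected excess empirical risk at most $C\sqrt{\Lambda/(\varepsilon n)}$ on every dataset. Under the conditions of Theorem 4 on $n$, $\delta$ and $\Delta$, some such problem requires risk $c\min\{1,\sqrt{\Lambda/(\varepsilon n)}\}$.

*Proof.* See Appendix A.8.

### 5.3 Classification

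**Theorem 5.** Let records be examples with binary labels, and let $\mathcal H$ have VC dimension $v\ge1$. For every neighboring relation, some $(\varepsilon,0)$-DP algorithm outputs $h\in\mathcal H$ whose expected excess empirical error on every dataset is at most
$$C\,\frac{v\big(\lambda\log\log(4|\mathcal I|)+\log(2+\varepsilon n)\big)}{\varepsilon n}.$$

*Proof.* See Appendix A.9.

Uniform convergence adds $O(\sqrt{v/n})$ for the population error. Hence every VC class on $\{0,1\}^d$ can be learned properly and agnostically to excess error $\alpha$, with pure DP for each attribute and for the label, from
$$O\left(\frac v{\alpha^2}+\frac{v\,(\log^2d+\log(2v/\alpha))}{\alpha\varepsilon}\right)$$
examples. At the record level, pure DP requires $\Omega(d)$ examples already for thresholds at constant accuracy and privacy (Feldman and Xiao, 2015).

## 6 Limitations and Future Work

Our mechanisms come from a minimax argument over all datasets. We give no efficient implementation and report no experiments. The results identify what is achievable, and finding practical algorithms that approach these rates remains open.

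The workload may be adaptive, but its rule must be known to the mechanism. We do not treat an unknown interactive analyst.

Optimality refers to the worst workload in the regime of Theorem 4. Particular workloads, such as low-dimensional ones, can be easier. We also do not know whether the factor $\log\log|\mathcal I|$ in Theorem 5 is necessary.

Finally, patch-level DP does not hide content that can be inferred from the rest of the image. Our results inherit this property of the definition.

## 7 Conclusion

The worst-case cost of privately releasing averages is governed by the number of ways in which one record can be edited. For images, this is essentially the number of possible contents of one patch. The advantage of patch-level privacy therefore extends to arbitrary models, and it requires neither cropping nor knowledge of where the sensitive region lies.

## A Proofs

### A.1 Proof of Lemma 1

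For $\varphi\in\mathcal B$, define a positive vector indexed by datasets:
$$E_\varphi(x)=\exp\Big(\beta\langle p_x,\varphi\rangle-\beta\sum_ze^{\varphi(z)}\Big).$$
These vectors form a compact set in a finite-dimensional space, so their convex hull is compact. Let $Z$ maximize $\mathbb E_\mu\log Z(x)$ over the hull. Write $Z=\sum_{\varphi\in\Phi}\omega_\varphi E_\varphi$, with $\Phi$ finite, $\omega_\varphi>0$ and $\sum\omega_\varphi=1$.

The derivative of the objective from $Z$ towards any $E_\psi$ is nonpositive. Hence
$$\Gamma(\psi):=\mathbb E_\mu[E_\psi/Z]\le1\qquad\text{for all }\psi\in\mathcal B.$$
Since $\sum\omega_\varphi\Gamma(\varphi)=1$, equality holds on $\Phi$.

On input $x$, output $\varphi$ with probability $\omega_\varphi E_\varphi(x)/Z(x)$. This has the stated form. Because $\Gamma(\varphi)=1$, the posterior given $\varphi$ is $\mu(x)E_\varphi(x)/Z(x)$. The inequality $\Gamma(\varphi+g)\le1$ is then exactly property 2.

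Let $r=\mathbb E[p_x\mid\varphi]$. Property 2 with $g=t\mathbf 1_z$ and Jensen's inequality give
$$t\,r(z)\le e^{\varphi(z)}(e^t-1)$$
for all admissible $t$. Letting $t\downarrow0$ gives $r(z)\le e^{\varphi(z)}$, unless $\varphi(z)$ is the upper endpoint of its interval. Letting $t\uparrow0$ gives $r(z)\ge e^{\varphi(z)}$, unless it is the lower endpoint. Together these are property 1. ∎

### A.2 Proof of Lemma 2

Condition on $Y$ throughout. This fixes $Q$ and the queries $f_j^Q$.

**Scalar queries.** Let $f:\mathcal I\to[-1,1]$. By (a), $\langle P_x-Q,f\rangle=\langle p_x-r,h\rangle$. For $|t|\le\beta/4$, apply (b) with $g=th/\beta$. Since $e^g-1-g\le g^2$, we get $\mathbb E e^{t\langle P_x-Q,f\rangle}\le e^{4t^2/\beta}$. For $|t|>\beta/4$, the exponent is at most $2|t|\le8t^2/\beta$. Thus
$$\mathbb E\,e^{t\langle P_x-Q,f\rangle}\le e^{8t^2/\beta}\qquad\text{for all }t\in\mathbb R.\tag{1}$$

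**Vector queries.** We use the Gaussian rounding argument from the little Grothendieck inequality. For $f$ with values in the unit ball and $\xi\sim\mathcal N(0,I_D)$, let
$$f_\xi(z)=\|f(z)\|_2\operatorname{sign}(\xi\cdot f(z))\in[-1,1].$$
Then $\mathbb E_\xi[\xi f_\xi(z)]=\sqrt{2/\pi}\,f(z)$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\tfrac2\pi\|\langle P_x-Q,f\rangle\|_2^2\le\mathbb E_\xi\langle P_x-Q,f_\xi\rangle^2.$$
The map $u\mapsto\cosh(t\sqrt u)$ is increasing and convex on $[0,\infty)$. Jensen's inequality and (1) therefore yield
$$\mathbb E\cosh\big(t\sqrt{2/\pi}\,\|\langle P_x-Q,f\rangle\|_2\big)\le e^{8t^2/\beta}.$$
Summing over the $k$ queries gives $\mathbb E\exp(t\sqrt{2/\pi}\operatorname{err}(x,Q))\le2k\,e^{8t^2/\beta}$ for $t>0$. Consequently,
$$\mathbb E\operatorname{err}(x,Q)\le\sqrt{\frac\pi2}\,\min_{t>0}\Big(\frac{\log(2k)}t+\frac{8t}\beta\Big)=4\sqrt{\frac{\pi\log(2k)}\beta}\le\alpha_\beta.\qquad∎$$

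### A.3 Proof of Lemma 3

The set
$$U=\{u\in\mathbb R^m:u\ge(F_i(M))_i\text{ for some }M\in\mathfrak M\}$$
is nonempty and convex. If the conclusion fails, $U$ is disjoint from $(-\infty,2)^m$. A separating hyperplane then gives a probability vector $w$ with $w\cdot u\ge2$ on $U$.

Apply the hypothesis to the weights $\frac34w_i+\frac1{4m}$. The resulting $M$ has all $F_i(M)$ finite and $\sum_iw_iF_i(M)\le4/3$, a contradiction. ∎

### A.4 Proof of Theorem 1

**Smoothing.** Give each pair $z\ne z'$ the length $\min\{\rho(z,z'),\log|\mathcal I|\}+\log4$. Let $\operatorname{dist}$ be the resulting shortest-path metric. At each record, the sum of $e^{-\text{length}}$ over the other records is at most $1/2$. Summing over walks gives
$$\sum_{z'\ne z}e^{-\operatorname{dist}(z,z')}\le\sum_{j\ge1}2^{-j}=1.$$
For distinct records, $\log4\le\operatorname{dist}\le\log(4|\mathcal I|)$.

Let $K$ be the Markov kernel with $K(z,z')\propto e^{-2\operatorname{dist}(z,z')}$. Each row normalizer lies in $[1,5/4]$. Using $ue^{-u}\le1/e$ for the last bound, we have
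$$K(z,z)\ge\frac45,\qquad K(z,z')\ge\frac1{20|\mathcal I|^2},\qquad\sum_{z'}K(z,z')\operatorname{dist}(z,z')\le\frac1e.\tag{2}$$

**Mechanism for a prior.** Given $\mu$, apply Lemma 1 with $p_x=P_xK$ and $\mathcal B=[-L,L]^{\mathcal I}$, for any $L\ge\log(20|\mathcal I|^2)+1/2$. Release $Q=\mathbb E[P_x\mid\varphi]$. By (2), the projection in property 1 is inactive, so
$$e^\varphi=r:=QK.$$

**Accuracy.** Property 2 gives condition (b) of Lemma 2. By (2), $\|I-K\|_{\infty\to\infty}\le2/5$, so $K$ is invertible with $\|K^{-1}\|_{\infty\to\infty}\le5/3$. Thus $h=K^{-1}f$ satisfies (a). The expected error under $\mu$ is at most $\alpha_\beta$.

**Privacy.** By the triangle inequality, $K(u,z)\le e^{2\operatorname{dist}(z,z')}K(u,z')$ for every $u$. Hence every output $\varphi=\log(QK)$ is $2$-Lipschitz for $\operatorname{dist}$. By (2), $\|K\varphi-\varphi\|_\infty\le2/e$, so
$$|K\varphi(z)-K\varphi(z')|\le2\operatorname{dist}(z,z')+4/e\le2\rho(z,z')+5.$$
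Replacing $z$ by $z'$ therefore changes the score $\beta\langle p_x,\varphi\rangle=\beta\langle P_x,K\varphi\rangle$ by at most $(\beta/n)(2\rho+5)$. The same holds for the logarithm of the normalizer. This proves the claimed bound on $\mathsf D_\infty$ for all inputs.

**Removing the prior.** The mechanisms that satisfy these privacy bounds are closed under mixtures. Apply Lemma 3 to this family, with $F_x(M)=\mathbb E\operatorname{err}(x,M(x))/\alpha_\beta$ for each dataset $x$. ∎

### A.5 Proof of Theorem 2

Let $\kappa=\beta/n$. Let $\mathcal E$ be the set of ordered pairs of datasets that differ in one entry and have finite edit cost. If $\mathcal E$ is empty, release $P_x$.

Otherwise, fix strictly positive distributions $\mu_0$ on datasets and $\nu$ on $\mathcal E$. Let $\nu_1,\nu_2$ be the marginals of $\nu$, and use the prior
$$\mu=(\mu_0+\nu_1+\nu_2)/3.$$

**Step 1: The mechanism.** Let $p_x$ be the average of $P_x$ and the uniform distribution on $\mathcal I$, and let $r_0=\mathbb E_\mu p_x$. In round $t\ge1$, apply Lemma 1 to the current posterior and the box $\log r_{t-1}+[-1,1]^{\mathcal I}$. Run the resulting mechanism on $x$ to obtain $\varphi_t$, and set
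$$r_t=\mathbb E[p_x\mid\varphi_1,\dots,\varphi_t],\qquad q_t=\varphi_t-\log r_{t-1}.$$
By property 1,
$$q_t\text{ is the coordinatewise projection of }\log(r_t/r_{t-1})\text{ onto }[-1,1].\tag{3}$$
Stop at the first round $\tau$ with $\|q_\tau\|_\infty\le1/2$. With the transcript $Y=(\varphi_1,\dots,\varphi_\tau)$, release $Q=\mathbb E[P_x\mid Y]$.

If the rounds are continued indefinitely with $x\sim\mu$, each $r_t(z)$ is a martingale in $[1/(2|\mathcal I|),1]$. It converges to a positive limit, so $q_t\to0$ and $\tau<\infty$ almost surely. Since $\mu$ has full support, the mechanism terminates almost surely on every input.

In round $\tau$ the projection is inactive, so $e^{\varphi_\tau}=r_\tau$. Moreover, $\varphi_\tau+g$ lies in the box whenever $\|g\|_\infty\le1/2$. Thus Lemma 2 applies with $h=2f$. As $\mu_0\le3\mu$,
$$\mathbb E_{x\sim\mu_0}\mathbb E\operatorname{err}(x,Q)\le3\alpha_\beta.\tag{4}$$

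**Step 2: Privacy loss in terms of realized increments.** Let $M_x$ be the law of $Y$ on input $x$, with expectation $\mathbb E_x$. All these laws have the same support. For distinct records $z,z'$, define
$$d_t=\frac{q_t(z')-q_t(z)}2\in[-1,1],\qquad V=\sum_{t\le\tau}d_t^2.$$
Suppose that $x'$ arises from $x$ by replacing $z$ with $z'$.

Given the past, round $t$ selects $q_t$ with probability proportional to a data-independent weight times $e^{\beta\langle p_x,q_t\rangle}$. Also, $\beta\langle p_{x'}-p_x,q_t\rangle=\kappa d_t$. The privacy loss is therefore
$$L:=\log\frac{M_x(Y)}{M_{x'}(Y)}=\sum_{t\le\tau}\big(-\kappa d_t+\log\mathbb E_x[e^{\kappa d_t}\mid\text{past}]\big).$$

Let $1\le b\le1/(4\kappa)$. For $|u|\le1/4$, we have $e^u\le1+u+u^2$ and $e^{-u-3u^2}\le1-u-u^2$. The second follows from $\log(1-y)\ge-y-y^2$ at $y=u+u^2\le1/2$. Write $m_1,m_2$ for the first two moments of $\kappa d_t$ under $M_x$ given the past. Then
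$$\mathbb E_x[e^{\kappa d_t}\mid\text{past}]^b\le e^{bm_1+b^2m_2},\qquad\mathbb E_x[e^{-b\kappa d_t-3b^2\kappa^2d_t^2}\mid\text{past}]\le e^{-bm_1-b^2m_2}.$$
Hence the exponential of the partial sums of $bL-3b^2\kappa^2V$ is a nonnegative supermartingale. Fatou's lemma gives
$$\mathbb E_x\exp(bL-3b^2\kappa^2V)\le1.\tag{5}$$

**Step 3: The increments are small on average over edits.** Work under the marginal law $\bar M=\sum_x\mu(x)M_x$. The ratios $u=r_t(z)/r_{t-1}(z)$ and $u'=r_t(z')/r_{t-1}(z')$ have conditional mean $1$. By (3), $|d_t|\le\frac12|\log(u'/u)|$. Since $e^{d^2/3}\le1+d^2/2\le\cosh d$ for $|d|\le1$,
$$\sqrt{uu'}\,e^{d_t^2/3}\le\sqrt{uu'}\cosh\big(\tfrac12\log(u'/u)\big)=\frac{u+u'}2.$$
So $\sqrt{r_t(z)r_t(z')}\exp(\frac13\sum_{i\le t}d_i^2)$ is a nonnegative supermartingale, and
$$\sum_y\bar M(y)\sqrt{r_\tau(z)r_\tau(z')}\,e^{V/3}\le\sqrt{r_0(z)r_0(z')}.\tag{6}$$
Here $r_\tau$ and $V$ are evaluated on the transcript $y$.

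Let $\mathcal E_{z,z'}\subseteq\mathcal E$ consist of the pairs whose edit is $z\to z'$. For such a pair, define
$$G(x,x')=\sum_y\sqrt{M_x(y)M_{x'}(y)}\,e^{V/3}=\mathbb E_x\,e^{V/3-L/2}.$$
Bayes' rule gives $\bar M(y)r_\tau(z)=\sum_x\mu(x)M_x(y)p_x(z)$. We have $\mu\ge\nu_1/3$, and $p_x(z)\ge1/(2n)$ whenever $z$ occurs in $x$. Thus
$$\sum_{\mathcal E_{z,z'}}\nu(x,x')M_x(y)\le6n\,\bar M(y)\,r_\tau(z).$$
Using $\nu_2$ instead gives the same inequality for $M_{x'}$ and $r_\tau(z')$. The quantity $V$ depends only on $y,z,z'$. Cauchy–Schwarz and (6) therefore give
$$\sum_{\mathcal E_{z,z'}}\nu(x,x')G(x,x')\le6n\sqrt{r_0(z)r_0(z')}\le3n\big(r_0(z)+r_0(z')\big).$$
Multiply by $e^{-\rho(z,z')}$ and sum over $z\ne z'$. By Definition 2,
$$\mathbb E_\nu\big[e^{-\rho}G\big]\le6n.\tag{7}$$

**Step 4: Rényi divergence.** Let $1\le a\le1/(12\kappa)$. Set
$$b=3a,\qquad\gamma=\tfrac92b^2\kappa^2\le\tfrac9{32},\qquad a'=\tfrac12(b-\gamma)\ge a.$$
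Then
$$a'L=\tfrac12(bL-3b^2\kappa^2V)+\gamma(V/3-L/2).$$
Since $\frac12+\gamma<1$, Hölder's inequality and (5) give $\mathbb E_xe^{a'L}\le G^\gamma$. Rényi divergences are nonnegative, so $\mathbb E_xe^{a'L}\ge1$ and $G\ge1$. By Jensen's inequality,
$$\mathbb E_xe^{aL}\le(\mathbb E_xe^{a'L})^{a/a'}\le G^\gamma\le G^{41a^2\kappa^2}.$$

For an arbitrary mechanism $M$, define
$$R_{x,x'}(M)=\sup_{1\le a\le1/(12\kappa)}\Big(e^{a\mathsf D_{1+a}(M(x)\|M(x'))}\Big)^{1/(41a^2\kappa^2)}.$$
The released $Q$ is a function of $Y$, so our mechanism satisfies $R_{x,x'}\le G(x,x')$. The functional $R_{x,x'}$ is convex under mixtures, because the inner expression is convex and the outer exponent is at least $144/41>1$.

**Step 5: Removing both priors.** Apply Lemma 3 to all mechanisms with countably many outputs, using
$$F_x(M)=\frac{\mathbb E\operatorname{err}(x,M(x))}{3\alpha_\beta}\quad(x\in\mathcal I^n),\qquad F_{x,x'}(M)=\frac{e^{-\rho(x,x')}R_{x,x'}(M)}{6n}\quad((x,x')\in\mathcal E).$$
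A strictly positive weight vector on these indices is a convex combination of some $\mu_0$ and some $\nu$. Inequalities (4) and (7) thus verify the hypothesis.

We obtain one mechanism with $\operatorname{err}(M)\le6\alpha_\beta$ and $R_{x,x'}(M)\le12n\,e^{\rho(x,x')}$ for all pairs. Taking logarithms proves the theorem. ∎

### A.6 Proof of Theorem 3

Use the edit cost that is $\log\Delta$ on edges and $\infty$ elsewhere. Let $\ell=\log(1/\delta)\ge\log n$.

**Case 1: $\ell\ge\lambda$.** Here $\Lambda=\lambda$. Apply Theorem 1 with $\beta=\varepsilon n/(4\log\Delta+10)\ge\varepsilon n/(15\lambda)$.

**Case 2: $\ell<\lambda$.** Here $\Lambda=\sqrt{\lambda\ell}$ and $\log\Delta+\log(12n)\le5\lambda$. Apply Theorem 2 with $\beta=\varepsilon n/(30\Lambda)$ and $a=2\ell/\varepsilon$. These satisfy $1\le a\le n/(12\beta)$. For neighbors, the Rényi divergence is at most
$$41\cdot\frac{2\ell}\varepsilon\cdot\frac{\varepsilon^2}{900\lambda\ell}\cdot5\lambda<\frac\varepsilon2.$$
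Since $\ell/a=\varepsilon/2$, Proposition 1 gives $(\varepsilon,\delta)$-DP.

In both cases, $\alpha_\beta\le C\sqrt{\Lambda\log(2k)/(\varepsilon n)}$. ∎

### A.7 Proof of Theorem 4

**Construction.** Let $z_0$ have degree $\Delta$, and let $d=\lfloor\frac12\log_2\Delta\rfloor$. Since $n2^d\le\Delta$, we can label distinct neighbors of $z_0$ by the pairs $(b,u)\in[n]\times\{\pm1\}^d$. Any two of them are at most two edits apart. Set
$$\eta=\min\Big\{\frac d{1296},\frac{\log(1/\delta)}6\Big\},\quad m=\min\Big\{n,\Big\lfloor\frac{\sqrt{d/\eta}}{36}\Big\rfloor\Big\},\quad g=\min\Big\{\Big\lfloor\frac\eta{2\varepsilon}\Big\rfloor,\Big\lfloor\frac nm\Big\rfloor\Big\}.$$
For large $n$, we have $\eta\ge2$, $m\ge1$, $g\ge1$ and
$$c\min\{n,\Lambda/\varepsilon\}\le mg\le n.\tag{8}$$

Let $B=\lfloor n/(mg)\rfloor$. Independently for each block $b\le B$, draw $\theta_b$ uniformly from $[-1,1]^d$. Then draw $u_{b,1},\dots,u_{b,m}$ independently from the product distribution on $\{\pm1\}^d$ with mean $\theta_b$, and let $\bar u_b$ be their average. The dataset contains $g$ copies of each $(b,u_{b,i})$ and is padded with $z_0$.

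**One block.** Fix a block and omit its index. Let $y\in[-1,1]^d$ be any function of the output of an $(\varepsilon,\delta)$-DP mechanism. Changing one $u_i$ takes at most $2g$ edits. By group privacy, $y$ is $(\eta,\delta')$-DP with respect to such a change, where $\delta'=2ge^\eta\delta$.

Let $T_i=y\cdot(u_i-\theta)\le2d$ and $T=\sum_iT_i$. Compare with a run in which $u_i$ is resampled given $\theta$. Privacy and Hoeffding's inequality give
$$\Pr[T_i>t]\le e^{\eta-t^2/(2d)}+\delta'\qquad(t\ge0).$$
Integrating, with the trivial bound for $t\le\sqrt{2d\eta}$, gives $\mathbb ET_i\le3\sqrt{d\eta}+2d\delta'$. For large $n$, it follows that
$$\mathbb ET\le d/12+4dn\delta^{5/6}\le d/6.$$

Let $h_j(\theta_j)=\mathbb E[y_j\mid\theta_j]$. Differentiating the product distribution gives
$$\mathbb E\Big[y_j\sum_i(u_{ij}-\theta_j)\,\Big|\,\theta_j\Big]=(1-\theta_j^2)h_j'(\theta_j).$$
Integration by parts yields $\mathbb ET=2\,\mathbb E[y\cdot\theta]$. Hence $\mathbb E[y\cdot\bar u]=(\frac12+\frac1m)\mathbb ET\le d/4$. As $\mathbb E\|\bar u\|_2^2\ge d/3$,
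$$\mathbb E[(\bar u-y)\cdot\bar u]\ge d/12.\tag{9}$$

For an output distribution $Q$, let $e_b=\sum_u(Q-P_x)(b,u)\,u\in\mathbb R^d$. Let $y$ be the projection of $\frac n{mg}\sum_uQ(b,u)u$ onto $[-1,1]^d$. Then
$$\frac n{mg}\|e_b\|_1\ge\|y-\bar u_b\|_1\ge(\bar u_b-y)\cdot\bar u_b.$$
By (9),
$$\mathbb E\|e_b\|_1\ge\frac{dmg}{12n}.\tag{10}$$

**One vector query.** For $b\le B$, let $f(b,u)\in\mathbb R^{Bd}$ equal $u/\sqrt d$ in block $b$ and zero in the other blocks. Set $f=0$ on all other records. By Cauchy–Schwarz, the error is at least $\sum_b\|e_b\|_1/(d\sqrt B)$. By (10), its expectation is at least $\sqrt B\,mg/(12n)\ge c\sqrt{mg/n}$. Now apply (8).

**Many scalar queries.** Let $S=\min\{B,\lfloor\frac12\log_2k\rfloor\}$ and $J=\lfloor B/S\rfloor$. Index the first $SJ\ge n/(4mg)$ blocks by $(i,l)\in[S]\times[J]$.

Take a four-wise independent family $\Omega$ of at most $(2J)^4$ vectors in $\{\pm1\}^J$, obtained from cubic polynomials over a field of characteristic two. The second and fourth moments give $\mathbb E_{\omega\in\Omega}|\omega\cdot w|\ge\|w\|_2/\sqrt3$ for all $w\in\mathbb R^J$.

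For $j\in[d]$, $\sigma\in\{\pm1\}^S$ and $\omega\in\Omega$, define the query
$$((i,l),u)\mapsto\sigma_i\omega_lu_j,$$
with value zero on all other records. There are at most $d\sqrt k(2n)^4\le k$ such queries. Maximizing over $\sigma$ and averaging over $j$ and $\omega$ shows that the maximum error is at least
$$\frac1d\sum_{j,i}\mathbb E_\omega\Big|\sum_l\omega_l\,e_{(i,l),j}\Big|\ge\frac1{d\sqrt{3J}}\sum_{i,l}\|e_{(i,l)}\|_1.$$
By (10), its expectation is at least $c/\sqrt J$. Finally, $1/J\ge S/B\ge c\min\{1,mg\log(2k)/n\}$, and (8) completes the proof. ∎

### A.8 Proof of Corollary 1

**Upper bound.** Let $\theta$ minimize the expected loss under $Q$ over $\Theta$. By the optimality conditions, we can choose a subgradient $f^Q(z)$ of each record's loss at $\theta$ such that $\langle Q,f^Q\rangle\cdot(\theta-\theta')\le0$ for all $\theta'\in\Theta$. These subgradients have norm at most $1$.

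By convexity, the empirical risk at $\theta$ exceeds that at $\theta'$ by at most
$$\langle P_x,f^Q\rangle\cdot(\theta-\theta')\le\langle P_x-Q,f^Q\rangle\cdot(\theta-\theta')\le\|\langle P_x-Q,f^Q\rangle\|_2.$$
Apply Theorem 3 to this workload of size one.

**Lower bound.** Use the vector query $f$ of Appendix A.7, the loss $-\theta\cdot f(z)$, and the domain $\Theta=\{y/(2\sqrt{Bd}):y\in[-1,1]^{Bd}\}$. The excess risk is
$$\frac{mg}{2nd\sqrt B}\sum_b\big(\|\bar u_b\|_1-y_b\cdot\bar u_b\big).$$
Since $\|\bar u_b\|_1\ge\|\bar u_b\|_2^2$, inequality (9) bounds its expectation below by $\sqrt B\,mg/(24n)$. Now apply (8). ∎

### A.9 Proof of Theorem 5

Let $\eta_0=(30+\varepsilon n)^{-2}$ and $\eta_{j+1}=\eta_j^2$. Let $J$ be the first index with $\eta_J<1/(20|\mathcal I|^2)$, so that $J\le C\log\log(4|\mathcal I|)$.

Given a prior, run the mechanism for that prior from Appendix A.4. Use the edit cost of Appendix A.6 and $\beta=\varepsilon n/(8\log\Delta+20)$, so that it is $(\varepsilon/2,0)$-DP. Choose its box large enough that $L\ge\log(1/\eta_J)$. Condition on the output $\varphi$, and let $r=e^\varphi$.

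By Proposition 2, $\mathcal H$ contains an $\eta_j$-cover $\mathcal H_j$ under $r$ of size at most $(30/\eta_j)^v\le\eta_j^{-2v}$. By (2), every record has $r$-mass above $\eta_J$. Hence every hypothesis agrees on all records with a member of $\mathcal H_J$.

For $j<J$, link each member of $\mathcal H_{j+1}$ to a nearest member of $\mathcal H_j$. This gives at most $\eta_j^{-4v}$ disagreement sets $W$, each with $r(W)\le\eta_j$. Apply property 2 of Lemma 1 with $g=t\mathbf 1_W$ and $t=\frac12\log(1/\eta_j)\ge1$. It gives $\mathbb Ee^{\beta tp_x(W)}\le e^{\beta\sqrt{\eta_j}}$, and therefore
$$\mathbb E\max_Wp_x(W)\le\frac{4v\log(1/\eta_j)+\beta\sqrt{\eta_j}}{\beta t}\le\frac{8v}\beta+\sqrt{\eta_j}.$$
By (2), $P_x\le\frac54p_x$. Following the links from $\mathcal H_J$ down to $\mathcal H_0$ shows that, in expectation, the best empirical error in $\mathcal H_0$ exceeds the best in $\mathcal H$ by at most
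$$\frac54\Big(\frac{8vJ}\beta+2\sqrt{\eta_0}\Big).$$

Now sample $h\in\mathcal H_0$ with probability proportional to $\exp(-\frac\varepsilon4\cdot\#\{\text{mistakes of }h\text{ on }x\})$. This exponential mechanism is $(\varepsilon/2,0)$-DP and adds expected error at most $4\log|\mathcal H_0|/(\varepsilon n)$. The two stages together are $(\varepsilon,0)$-DP and meet the claimed bound on average over the prior. Lemma 3, applied to the normalized excess error on each dataset, gives the worst-case bound. ∎
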